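# Ordering Events in Tagged Protocols: A Dichotomy for Chain Correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet's nested correspondences state that the events of a security protocol happen in a given order. His verifier is sound for them, but his termination theorem for tagged protocols covers only reachability. We study how far that theorem can be extended by any algorithm. A *chain* is a non-injective correspondence that requires one sequence of events, with distinct symbols and variables as arguments. We classify all chains by a syntactic criterion. On tagged protocols whose roles are replicated and create no nonces, verifying a fixed chain is decidable if the criterion holds, and $\Pi^0_1$-complete otherwise. Three ordered events suffice for undecidability, although the Horn clause abstraction is exact for these protocols and secrecy is decidable. On the same protocols, we also decide all non-injective nested correspondences that obey the syntactic form of a variable-sharing condition from Blanchet's soundness theorem. For tagged protocols with nonces, both procedures decide validity in the Horn clause abstraction, which implies validity.

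## 1 Introduction

Protocol verification with unboundedly many sessions is undecidable [11], so one looks for classes of protocols on which a verifier must give an answer. For ProVerif, the standard class is that of *tagged protocols*, in which every encryption, signature and hash carries its own constant.

Blanchet [6] introduced a rich language of correspondences, which includes nested correspondences for ordering events. Building on work with Podelski [8], he proved that his algorithm terminates on tagged protocols when the query is the reachability of a closed fact. He also gave a tagged protocol on which it diverges for more general queries. For nested correspondences, he proved a sufficient condition. One of its hypotheses, called V2.2, restricts how variables are shared between nesting levels, and serves to merge substitutions in the proof.

We show that the sharing of variables determines whether a complete verifier can exist. Write $e\rightsquigarrow[a;b;c]$ for "every $e$ is preceded by $a$, $b$ and $c$, in this order". Variables that do not occur in $e$ are existentially quantified. Theorem 1 classifies all such chains, with distinct event symbols and variable arguments, on tagged protocols with replicated nonce-free roles. Here are some instances. The correspondence is fixed, and the protocol is the input.

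| Required sequence | Obeys V2.2 | Verification |
|---|---|---|
| $a(x);\ b(x,y);\ c(y)$ | yes | decidable |
| $a(x);\ b(y);\ c(x)$ | no | decidable |
| $a(x,y);\ b(y);\ c(x)$ | no | undecidable |
| $a(x);\ b(y);\ c(x);\ d(y)$ | no | decidable |
| $a(x);\ b(y);\ c(y);\ d(x)$ | no | undecidable |

The third line is a natural compromise property: if the secret leaks, then some agent $y$ was corrupted between its creation of a key $x$ and the erasure of that key. The protocols that satisfy it are not recursively enumerable. So no choice of selection function, abstraction or machine-checked lemmas makes a verifier complete for it.

On the positive side, Theorem 2 shows that the syntactic form of V2.2 suffices for decidability on the same protocols. It covers non-injective correspondences with arbitrary terms, conjunctions, disjunctions and nesting depth. When the protocol creates nonces, our decidability results apply to its Horn clause abstraction.

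**Comparison with Other Papers on ProVerif.** An additional simplification restores termination in the presence of events, but can lose precision when the query has existential variables [8; 6, Section 8.1]. Blanchet, Cheval and Cortier [7] add temporal queries, lemmas and induction to ProVerif. Their procedure is sound, and may be inconclusive or diverge. Our lower bound applies to all such extensions.

**Related Work.** The usual undecidability proofs for protocols use unbounded messages or fresh nonces [11], and already apply to secrecy. Ours uses neither. Arapinis, Delaune and Kremer [3] obtain decidability for dynamically tagged protocols, for a fragment of a logic whose past modality cannot be nested. That tags allow one to bound messages is known in several settings [4, 8, 10]. We prove the variant we need, which preserves the order of events and an arbitrary premise.

Once messages are bounded, verifying a non-nested correspondence is essentially the containment of a Datalog program in a union of conjunctive queries. Chaudhuri and Vardi [9] decide this with tree automata, and we reuse their encoding of derivations. The additional difficulty here is the quantification over all interleavings of a derivation.

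Quantifying over orders causes undecidability elsewhere, for example for sequential consistency [1]. The closest result is that of Amarilli, Benedikt, Bourhis and Vanden Boom [2]. They show that query answering with linearly ordered data is undecidable, and becomes decidable when every comparison is covered by an ordinary atom. They do not classify individual queries, and our decidable cases include comparisons between unrelated events.

We store counters as differences between time stamps, an idea used for time-constrained message sequence graphs by Gastin, Mukund and Narayan Kumar [12]. Our protocols have no clocks, so the time stamps must be extracted from the correspondence itself. The proof of Theorem 2 draws on guarded negation [5] and on the greedy algorithm for AND/OR precedence constraints [14].

**Outline.** Sections 2 and 3 define protocols and correspondences. Section 4 states the results and the ideas behind them. Section 5 proves undecidability. Section 6 reduces verification to a question on trees, and Section 7 derives the decision procedures. Section 8 concludes. The longer proofs are in the appendices.

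## 2 Tagged Protocols and Their Clauses

In this section, we recall what we need from [6].

### 2.1 Protocols

Protocols are closed processes of a pi calculus with constructors, destructors and events [6, Section 2]. An adversary is a closed process without events that uses only public functions and whose free names lie in a finite set $\mathit{Init}$.

The signature is finite and is given with the protocol. Its constructors are constants, tuples, $pk$, $host$, and the *cryptographic constructors* $sencrypt$, $sencrypt_p$, $pencrypt_p$, $sign$, $nmrsign$ and $h$. Its destructors are the projections and the following, of which only $getkey$ is private:

$$
\begin{array}{ll}
sdecrypt(sencrypt(x,y),y)\to x & sdecrypt_p(sencrypt_p(x,y,r),y)\to x\\
pdecrypt_p(pencrypt_p(x,pk(y),r),y)\to x & getmessage(sign(x,y))\to x\\
checksignature(sign(x,y),pk(y))\to x & equal(x,x)\to x\\
nmrchecksign(nmrsign(x,y),pk(y),x)\to true & getkey(host(x))\to x.
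\end{array}
$$

An event $e(M_1,\dots,M_n)$ stands for the tuple $(e,M_1,\dots,M_n)$, where $e$ is a constant.

**Definition 1** ([6, Section 8.1]). A protocol is *tagged* when the following hold.

- **C1.** Its signature is as above.
- **C2.** Its channels are names in $\mathit{Init}$.
- **C3.** Each cryptographic constructor has as first argument a tuple that starts with a constant, its *tag*. Distinct occurrences of a constructor have distinct tags.
- **C4.** Each decryption, $checksignature$ or $getmessage$ is immediately followed by a test that the result is a tuple starting with a given constant. The third argument of $nmrchecksign$ is such a tuple.
- **C5.** There are no else branches. Some trace without adversary, the *honest trace*, executes each program point exactly once.
- **C6.** In this trace, the second argument of $pencrypt_p$ has the form $pk(M)$.
- **C7.** In this trace, the arguments of $pk$ and $host$ are not tags, and are free names or names created under no input or replication.

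A protocol is *nonce-free* when it has the form $(\nu k_1)\dots(\nu k_r)(!Q_1\mid\dots\mid{!Q_s})$, with no restriction in the $Q_i$.

### 2.2 Runs

The translation of [6, Section 5.2] associates a Horn clause with each output and each event of the protocol. Its hypotheses list, in program order, the inputs and events on the path to that point. The tests on the path are solved by unification. The clauses contain *patterns*: terms in which a name $a$ is replaced by $a[\dots]$, a function of the preceding inputs and session identifiers. Each variable of an output is a session identifier or occurs in an input of the same clause. Further clauses let the adversary use the names in $\mathit{Init}$, create names, and apply public functions.

We represent adversary names and session identifiers by an infinite set of nullary symbols, called *data*. Variables that stand for them are instantiated only by data.

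We read each clause as a sequence of *actions*, which are inputs, events and outputs. For instance,

$$\mathrm{attacker}(x)\wedge\text{m-event}(a(x))\Rightarrow\mathrm{attacker}(p)$$

reads "input $x$, execute $a(x)$, output $p$". A *strand* is a non-empty prefix of such a sequence.

**Definition 2.** A *run* is an interleaving of finitely many closed instances of strands, in which each input is preceded by an output of the same pattern.

## 3 Classes of Correspondences

In this section, we define nested correspondences and the classes that appear in our results. All correspondences in this paper are non-injective.

### 3.1 Nested Correspondences

A correspondence is a finite expression

$$q=\mathrm{event}(M)\Rightarrow\bigvee_j q_j,\qquad\text{where}\qquad q_\alpha=\mathrm{event}(M_\alpha)\rightsquigarrow\bigvee_j\bigwedge_k q_{\alpha jk}.$$

We call $M$ the *premise*, the indices $\alpha$ the *nodes*, and the indices of length one the *top nodes*. A leaf has a single, empty conjunction.

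For a sequence $w$ of closed events, write $w,i,\sigma\models q_\alpha$ when $w_i=\sigma M_\alpha$ and there is $j$ such that, for every $k$, some $i'\le i$ satisfies $w,i',\sigma\models q_{\alpha jk}$. The *conclusion holds at $i$* when $w,i,\sigma\models q_j$ for some $\sigma$ and some top node $j$. The sequence satisfies $q$ when the conclusion holds at every $i$ such that $w_i$ is an instance of $M$.

A protocol *satisfies* $q$ when the event sequence of each of its traces, with any adversary, satisfies $q$. This is the definition of [6, Section 3.3] without injectivity. It *Horn-satisfies* $q$ when the event sequence of each run satisfies $q$. We identify a free name $a$ with $a[\,]$.

**Lemma 1.** *Let $\theta$ be a map on closed terms or patterns that commutes with constructors and fixes the names of $q$. Let $g$ be a non-decreasing map from positions of $w'$ to positions of $w$, with $w_{g(i)}=\theta w'_i$. If the conclusion holds at $i$ in $w'$, then it holds at $g(i)$ in $w$.*

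*Proof.* By induction from the leaves, $w',i,\sigma\models q_\alpha$ implies $w,g(i),\theta\sigma\models q_\alpha$. ∎

**Lemma 2.** *A tagged protocol that Horn-satisfies $q$ satisfies $q$. The converse holds if the protocol is nonce-free.*

*Proof.* Take a trace, and encode its names injectively as patterns, as in [6, Section 5.1 and Appendix A]. For each output or event executed by the protocol, the actions leading to it form an instance of the corresponding clause. Place these actions at the times when the trace executes them, and insert the adversary's computations. We get a run whose events encode those of the trace, in the same order, except that an event may be repeated consecutively. Lemma 1, with $\theta$ the decoding of names, proves the first claim.

Conversely, take a run of a nonce-free protocol. For each instance of a protocol strand, start a new copy of the appropriate $Q_i$ and follow the path of the strand. Its tests succeed, since they were solved in the clause. The adversary receives all outputs, performs the adversary strands and supplies the inputs. The resulting trace has the same event sequence as the run. ∎

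### 3.2 Guarded Correspondences

Within $q_j$, for a top node $j$, call the variables of $M_j$ *global* and the others *local*.

**Definition 3.** A correspondence is *guarded* when, for all $\alpha,j,k$, every local variable that $q_{\alpha jk}$ shares with $M_\alpha$ or with another conjunct $q_{\alpha jk'}$ occurs in $M_{\alpha jk}$.

This is Condition V2.2 of [6, Section 7.2], with two changes. We impose it on the query itself rather than on instances computed by the solver, and we exempt global variables.

### 3.3 Chains

A *chain* is a correspondence

$$\mathrm{event}(e(\vec z))\rightsquigarrow\big(\mathrm{event}(e_n(\vec x_n))\rightsquigarrow(\cdots\rightsquigarrow\mathrm{event}(e_1(\vec x_1)))\big),$$

where $e,e_1,\dots,e_n$ are distinct and all arguments are variables. Here $e(\vec z)$ is both the premise and the event of the only top node. We abbreviate the chain as $e(\vec z)\rightsquigarrow[e_1(\vec x_1);\dots;e_n(\vec x_n)]$.

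Join two positions in $\{1,\dots,n\}$ when they share a local variable. The connected components of this graph are the *components* of the chain. A *hole* of a component $K$ is a position outside $K$ that lies between two positions of $K$.

**Definition 4.** A chain is *tame* when every component $K$ satisfies both conditions below.

1. A local variable that occurs at two positions of $K$ occurs at all positions of $K$ between them.
2. $K$ has at most one hole.

**Example 1.** In the table of Section 1, the third line violates Condition 1. In the fourth line, the components $\{1,3\}$ and $\{2,4\}$ have one hole each, and the chain is tame. In the fifth line, the component $\{1,4\}$ has two holes.

## 4 Main Results: from Derivations to Interleavings

**Theorem 1 (Dichotomy for chains).** *Let $q$ be a chain.*

1. *If $q$ is tame, it is decidable whether a tagged protocol Horn-satisfies $q$, and hence whether a nonce-free tagged protocol satisfies $q$.*
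2. *If $q$ is not tame, the set of nonce-free tagged protocols that satisfy $q$ is $\Pi^0_1$-complete. This holds even for protocols that use only constants, tuples and shared-key encryption under a single key.*

**Theorem 2 (Guarded correspondences).** *Given a tagged protocol and a guarded correspondence, it is decidable whether the protocol Horn-satisfies the correspondence. For nonce-free tagged protocols, satisfaction itself is therefore decidable.*

A correspondence with at most two events below each top node is guarded. So, on nonce-free tagged protocols, the three events of our smallest undecidable example are necessary.

An attack consists of a derivation, which says how messages are obtained, and an interleaving of its events. Tags make the relevant derivations a regular set of trees. It remains to ask whether some interleaving avoids the required sequence.

For guarded correspondences and tame chains, we characterize this by a condition on the subsets of events, which tree automata can check. For every other chain, avoiding the sequence amounts to solving inequalities $\pi(v)\ge\pi(u)+c$ over the integers, with constants $c$ of both signs. These inequalities can maintain counters.

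## 5 From Counter Machines to Protocols

In this section, we prove Theorem 1(2). Fix a chain that is not tame. A *match* in an event sequence is a subsequence $\eta e_1(\vec x_1)\cdots\eta e_n(\vec x_n)$, where the substitution $\eta$ maps the variables $\vec z$ to the constant $0$. A sequence *contains* a word when it has that word as a subsequence.

### 5.1 Encoding Inequalities

Let $m\ge2$. Consider finite directed graphs whose vertices are closed terms, with *up* edges of weight $1$ and *down* edges of weight $1-m$. A *potential* is an integer-valued function $\pi$ such that $\pi(v)\ge\pi(u)+c$ for every edge $u\to v$ of weight $c$.

Given event sequences $A(v)$, $B$, $C(v)$ and $L(v)$, the *words of a graph* are

- $A(u)\,B\,C(v)$ for each up edge $u\to v$;
- $A(u)\,C(v)$ for each down edge $u\to v$;
- $L(v)$ for each vertex $v$.

**Lemma 3.** *There are $m\ge2$ and sequences $A(v),B,C(v),L(v)$, built from constants, tuples and the parameter $v$, such that the following hold for every graph $G$.*

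1. *If a sequence without a match contains every word of $G$, then $G$ has a potential.*
2. *If $G$ has a potential, then some interleaving of its words has no match.*

The proof is in Appendix A.

**Example 2.** For $e\rightsquigarrow[a(x);b_1;b_2;c(x)]$, take $m=2$, $A(v)=a(v)$, $B=b_1b_2$, $C(v)=c(v)$, and $L(v)$ empty. Think of $b_1b_2$ as the tick of a clock. In a sequence without a match, no whole tick fits between $a(v)$ and $c(v)$. So $v$ lives in one time slot $\pi(v)$, and consecutive slots overlap. An up edge puts a tick between the start of $u$ and the end of $v$, which forces $\pi(v)\ge\pi(u)+1$. A down edge only makes $u$ start before $v$ ends, which forces $\pi(v)\ge\pi(u)-1$.

### 5.2 The Protocol

Consider a two-counter machine with instructions $\iota=(s,op,s')$. The operation $op$ increments a counter, decrements a positive counter, or checks that a counter is zero. Whether the final state $s_f$ is reachable from $(s_0,0,0)$ is $\Sigma^0_1$-complete [13]. We may assume that every state is reachable from $s_0$ when the counters are ignored.

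Write $\{M_1,\dots,M_r\}$ for $sencrypt((M_1,\dots,M_r),k)$. Matching a message against a pattern abbreviates decryptions, each followed by its tag check, together with projections and equality tests. The protocol creates $k$ and replicates the following roles, which communicate on one public channel.

$$
\begin{array}{ll}
\mathit{Up}: & \mathrm{in}\ u;\ \mathrm{in}\ v;\ \text{events } A(u)BC(v);\ \mathrm{out}\ \{up,u,v\}\\
\mathit{Down}: & \mathrm{in}\ u;\ \mathrm{in}\ v;\ \text{events } A(u)C(v);\ \mathrm{out}\ \{down,u,v\}\\
\mathit{Link}: & \mathrm{in}\ v;\ \text{events } L(v);\ \mathrm{out}\ \{link,v\}\\
\mathit{Seal}_s: & \mathrm{in}\ o;\ \mathrm{in}\ x_1;\ \mathrm{in}\ x_2;\ \mathrm{out}\ \{seal_s,\{st_s,o,x_1,x_2\}\}\\
\mathit{Start}: & \mathrm{in}\ \{seal_{s_0},y\};\ \text{match } y\text{ with }\{st_{s_0},o,o,o\};\ \mathrm{out}\ y\\
\mathit{Step}_\iota: & \mathrm{in}\ \{st_s,o,x_1,x_2\};\ \mathrm{in}\ \{seal_{s'},y\};\\
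& \text{match } y\text{ with }\{st_{s'},o,x'_1,x'_2\};\ \mathit{Check}_\iota;\ \mathrm{out}\ y\\
\mathit{Halt}: & \mathrm{in}\ \{st_{s_f},o,x_1,x_2\};\ \text{event } e(0,\dots,0).
\end{array}
$$

A state token is built at a single program point, under a seal, and other roles may then release it. This keeps tags distinct. The device is adapted from the nested tickets in the non-termination example of [6, Section 8.1].

To *check an edge* $u\to v$ is to input its certificate, $\{up,u,v\}$ or $\{down,u,v\}$, as well as $\{link,u\}$ and $\{link,v\}$. To check $\mathit{Succ}(u_0,u_1)$ is to check up edges $u_0\to u_1\to\dots\to u_{m-1}$ and a down edge $u_{m-1}\to u_0$, where $u_2,\dots,u_{m-1}$ are new variables. This cycle has weight zero, so every potential satisfies $\pi(u_1)=\pi(u_0)+1$.

For an operation on counter $i$, $\mathit{Check}_\iota$ tests $x'_{3-i}=x_{3-i}$ and then checks

- $\mathit{Succ}(x_i,x'_i)$, for an increment;
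- $\mathit{Succ}(x'_i,x_i)$ and an up edge $o\to x_i$, for a decrement;
- $x_i=o$ and $x'_i=o$, for a zero test.

To obtain C5, we add a replicated role $\mathit{Net}$ that only receives messages and sends $0$ or messages it has received. It sends $0$ to every input of $\mathit{Up}$, $\mathit{Down}$, $\mathit{Link}$ and the $\mathit{Seal}_s$, and collects their outputs. It then runs $\mathit{Start}$, each $\mathit{Step}_\iota$ once, and $\mathit{Halt}$, in an order in which each required token has already been released. Our assumption on the machine provides such an order. All tests succeed, because all arguments of tokens and certificates are $0$. Conditions C1–C4 hold by construction, and C6 and C7 are vacuous. The protocol is thus tagged and nonce-free.

### 5.3 Correctness

*Proof of Theorem 1(2).* Violations can be enumerated, so the set is in $\Pi^0_1$. We show that the protocol violates $q$ if and only if the machine reaches $s_f$.

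Suppose that it does, with counters bounded by $N$. The adversary creates names $n_0,\dots,n_{N+m}$. Let $G$ be the graph on these names that has all the edges allowed by the potential $\pi(n_p)=p$. The adversary obtains all certificates for $G$, in sessions interleaved as in Lemma 3(2). It then follows the computation, representing the configuration $(s,p_1,p_2)$ by $\{st_s,n_0,n_{p_1},n_{p_2}\}$. This executes no event until $\mathit{Halt}$ executes $e(0,\dots,0)$. There is no match, so $q$ is violated.

Conversely, take a trace that ends with $e(0,\dots,0)$ and has no match. All outputs of roles other than $\mathit{Net}$ are ciphertexts under $k$. Consider the terms built by constructors from the outputs so far and from names other than $k$. This set does not contain $k$ and is closed under public destructors, so it contains everything the adversary or $\mathit{Net}$ can send. Hence every ciphertext under $k$ that a role receives was output earlier by one of the displayed roles. By the tag checks, certificates come from $\mathit{Up}$, $\mathit{Down}$ or $\mathit{Link}$, and state tokens come from $\mathit{Start}$ or a $\mathit{Step}_\iota$.

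Let $G$ consist of the vertices that have a link certificate, and the certified edges between them. The event sequence contains all words of $G$. By Lemma 3(1), $G$ has a potential $\pi$, which we extend arbitrarily to other terms. By induction on the trace, whenever a token $\{st_s,o,x_1,x_2\}$ is released, the configuration

$$(s,\ \pi(x_1)-\pi(o),\ \pi(x_2)-\pi(o))$$

is reachable. Indeed, $\mathit{Succ}$ changes the counter by exactly one, the edge $o\to x_i$ shows that it is positive, and $x_i=o$ shows that it is zero. Since $\mathit{Halt}$ received a token, $s_f$ is reachable. ∎

**Remark 1.** These protocols use an event symbol at several program points. The definitions of correspondences and of tagged protocols allow this, although the sufficient condition of [6, Section 7.2] does not. Our decision procedures allow it too.

## 6 From Runs to Trees

In this section, we fix a tagged protocol and an arbitrary correspondence $q$ with premise $M$. The first step bounds messages, and is proved in Appendix B.

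**Lemma 4.** *One can compute $\beta$ such that, if some run violates $q$, then so does a run whose patterns have height at most $\beta$.*

A *derivation* is a finite tree of actions, assembled from closed instances of strands as follows. Within an instance, the parent of an action is the next action. Each input has exactly one further child, its *provider*, which is an output of the same pattern and ends another instance. One instance ends at the root $r$, with an event that is an instance of $M$.

Let $V$ be the set of event nodes, and $\ell(v)$ the event at $v$. Write $u\prec v$ when $u$ is a proper descendant of $v$. A *schedule* of a subset of $V$ is a linear order on it that extends $\prec$. A schedule of $V$ is *bad* when the conclusion of $q$ fails at its last element $r$.

**Lemma 5.** *One can compute a regular set of finite labeled trees, each denoting a derivation with the same nodes, such that:*

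1. *some run violates $q$ if and only if one of these derivations has a bad schedule;*
2. *for all terms $N_1,\dots,N_p$ of $q$, the relation "$(\ell(v_1),\dots,\ell(v_p))$ is an instance of $(N_1,\dots,N_p)$" is effectively definable in monadic second-order logic (MSO).*

*Proof.* A *template* is a closed instance of a strand with patterns of height at most $\beta$, up to renaming of data. There are finitely many templates. Label each node by a template and the index of one of its actions. Require the labels to fit together as in a derivation, each input agreeing with its provider up to renaming of data. These conditions are local, so they define a regular set.

Link two occurrences of data when they are the same datum in one copy of a template, or stand at the same position in an input and its provider. Give a distinct datum to each class of the generated equivalence. Since strands and $M$ contain no data, the result is a derivation.

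An occurrence is a node together with one of finitely many positions, and links are local. So their transitive closure is MSO-definable. For given labels, the relation in (2) is either false or a conjunction of equalities between occurrences of data. This proves (2).

For (1), a bad schedule extends to a linear order on all actions that respects $\prec$, and this is a violating run. Conversely, take a violating run given by Lemma 4, and cut it after the violating event. Choose an earlier provider for each input, and unfold these choices into a tree, starting from the violating event and copying instances as needed. The tree is finite because times decrease along each branch.

Consider the derivation denoted by its labels. Sending each class to its original datum gives a map $\theta$ that sends each event to its original. Order the event nodes by the times of their originals, breaking ties arbitrarily. This is a schedule, and it is bad by Lemma 1. ∎

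Satisfiability of MSO on finite labeled trees is decidable [15]. To decide whether the protocol Horn-satisfies $q$, it therefore suffices to express in MSO that a bad schedule exists. MSO cannot quantify over linear orders, so the next section removes that quantifier.

## 7 Application to Correspondences

### 7.1 Guarded Correspondences

*Proof of Theorem 2.* For a node $\alpha$ of $q_{j_0}$, where $j_0$ is a top node, call $\sigma$ *admissible* when $\sigma M_{j_0}=\ell(r)$. Take a set variable $X_\alpha\subseteq V$ for each node $\alpha$. Let $\mathit{Next}_\alpha(v,S)$ say that there are an index $j$, an admissible $\sigma$, and nodes $v_k\in S\cap X_{\alpha jk}$ such that

$$\ell(v)=\sigma M_\alpha\qquad\text{and}\qquad\ell(v_k)=\sigma M_{\alpha jk}\ \text{ for all }k.$$

This is MSO-definable by Lemma 5(2). We claim that a bad schedule exists if and only if there are sets $X_\alpha$ such that

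- **(a)** $r\notin X_j$ for every top node $j$;
- **(b)** every non-empty $S\subseteq V$ has a $\prec$-maximal element $v$ such that, for all $\alpha$, $\mathit{Next}_\alpha(v,S)$ implies $v\in X_\alpha$.

Given a bad schedule, let $X_\alpha$ be the set of events at which $q_\alpha$ holds for some admissible substitution. Then (a) holds. For (b), let $v$ be the last element of $S$, and suppose that $\mathit{Next}_\alpha(v,S)$ holds with $j$, $\sigma$ and the $v_k$. Each $q_{\alpha jk}$ holds at $v_k\le v$ for some admissible $\sigma_k$. This substitution agrees with $\sigma$ on the global variables and on the variables of $M_{\alpha jk}$. By guardedness, no other variable of $q_{\alpha jk}$ occurs in $M_\alpha$ or in another conjunct. So the $\sigma_k$ and the restriction of $\sigma$ to the global variables and those of $M_\alpha$ merge into one substitution, and $v\in X_\alpha$.

Conversely, assume (a) and (b). Build a schedule backwards: start with $S=V$, and repeatedly remove the element $v$ given by (b). When $v$ is removed, $S$ is exactly the set of events scheduled at or before $v$. By induction from the leaves of $q$, if $q_\alpha$ holds at $v$ for an admissible substitution, then $\mathit{Next}_\alpha(v,S)$ holds, and so $v\in X_\alpha$. By (a), the schedule is bad.

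The theorem follows from Lemmas 5 and 2. ∎

### 7.2 Tame Chains

The essential unguarded case is $[a(x);b(y);c(x);d(y)]$, in which the adversary must avoid a crossing of two intervals.

Consider a finite set with an irreflexive relation $H$ and two sets of ordered pairs, *red* and *blue*. Assume that no element belongs to pairs of both colors. A linear order is *good* when it contains $H$ and has no *crossing*, that is, no $a<b<c<d$ with $(a,c)$ red and $(b,d)$ blue.

**Lemma 6.** *The existence of a good order is MSO-definable from $H$ and the two sets of pairs.*

*Proof.* Given an ordered partition of a subset $S$, a pair of elements of $S$ goes *forward* if its second element lies in a strictly later block than its first. Going *backward* is defined likewise. Consider partitions into at least two non-empty blocks in which no pair of $H$ goes backward. Such a partition is

- a *red split* if no blue pair goes forward, and every forward red pair ends in a singleton block;
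- a *blue split* if no red pair goes forward, and every forward blue pair starts in a singleton block.

We claim that a good order exists if and only if every $S$ with $|S|\ge2$ has a split.

Suppose that all these sets have splits. By induction on $|S|$, order each block well and concatenate the blocks. The result contains $H$. Suppose that it has a crossing $a<b<c<d$. In a red split, $b$ and $d$ are in the same block, which therefore contains $c$. This block is not a singleton, so it also contains $a$, a contradiction. Blue splits are symmetric.

Conversely, restrict a good order to $S$. A pair $(u,v)$ in $S$ with $u<v$ *covers* the gaps between consecutive elements from $u$ to $v$. The first gap is not covered by both colors, since the first element does not belong to pairs of both colors. Suppose that some gap is not covered by a blue pair, and cut at all such gaps. No blue pair goes forward. If a forward red pair $(a,c)$ ended in a block with at least two elements, a gap next to $c$ in that block would be covered by a blue pair $(b,d)$. This pair lies in the block and does not contain $c$, so $a<b<c<d$, a contradiction. We thus have a red split. Symmetrically, a gap not covered by a red pair gives a blue split. This proves the claim.

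It remains to define splits in MSO. For $F\subseteq S$, take the digraph on $S$ formed by $H$, the reversed blue pairs, and the reversals of the red pairs $(a,c)$ with $c\notin F$. A red split exists if and only if, for some $F$, this digraph is not strongly connected and each element of $F$ is alone in its strongly connected component. In one direction, let $F$ be the union of the singleton blocks; then no arc goes backward. In the other, sort the strongly connected components topologically. This condition is MSO-definable, and blue splits are symmetric. ∎

Appendix C cuts a tame chain into independent segments and applies Lemma 6 to each of them. This proves Theorem 1(1).

## 8 Conclusion

Tags are not enough to make the order of events verifiable. On nonce-free tagged protocols, where the Horn clause abstraction loses nothing, a chain has a complete verifier exactly when it is tame. Blanchet's variable-sharing condition, in syntactic form, gives decidability there for non-injective correspondences of any shape. We have not determined the complexity of the decidable cases, nor classified the unguarded correspondences that are not chains.

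# Appendices

## A Proof of Lemma 3

### A.1 Choice of the Words

Write $E_i(\eta)$ for $\eta e_i(\vec x_i)$, and $E_{i..j}(\eta)$ for $E_i(\eta)\cdots E_j(\eta)$. The substitutions below map all unmentioned variables, including $\vec z$, to $0$.

**Case 1: a local variable $x$ occurs at $i$ and at $i+m+1$, with $m\ge2$, and nowhere between.** Let $\eta_v$ map $x$ to $v$. Put

$$A(v)=E_{1..i}(\eta_v),\qquad B=b_1\cdots b_m=E_{i+1..i+m}(\eta_v),\qquad C(v)=E_{i+m+1..n}(\eta_v),$$

and let $L(v)$ be empty. The word $B$ does not depend on $v$.

If Case 1 does not apply, a local variable that occurs on both sides of a position $j$, but not at $j$, occurs at $j-1$ and $j+1$. We then choose positions $j_1,j_2$ and substitutions $\eta_{l,v}$, for two constants $l\in\{1,2\}$.

**Case 2: Condition 1 of Definition 4 fails.** Some local variable $x$ occurs at $j-1$ and $j+1$ but not at $j$, and these three positions are in one component. Take a shortest sequence of local variables $x=y_0,\dots,y_r$ such that consecutive variables occur at a common position and $y_r$ occurs at $j$. Let $j_1=j_2=j$. Let $\eta_{l,v}$ map $y_0,\dots,y_{r-1}$ to $(l,v)$, and $y_r$ to $l$.

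**Case 3: a component $K$ has two holes $j_1\ne j_2$.** Since $K$ is connected, one of its local variables occurs on both sides of $j_l$, and hence at $j_l-1$ and $j_l+1$. Let $\eta_{l,v}$ map all local variables of $K$ to $(l,v)$.

In Cases 2 and 3, put

$$A_l(v)=E_{1..j_l-1}(\eta_{l,v}),\qquad b_l=E_{j_l}(\eta_{l,v}),\qquad C_l(v)=E_{j_l+1..n}(\eta_{l,v}).$$

The event $b_l$ does not depend on $v$. Take $m=2$ and

$$A(v)=A_1(v),\qquad B=b_1b_2,\qquad C(v)=C_2(v),\qquad L(v)=A_2(v)\,C_1(v).$$

Let $a(v)$ and $a_l(v)$ be the last events of $A(v)$ and $A_l(v)$. Let $c(v)$ and $c_l(v)$ be the first events of $C(v)$ and $C_l(v)$. We use two properties.

**(A1)** *A sequence that contains $L(v)$ and $A(v)BC(v)$ has a match.*

In Case 1, $A(v)BC(v)$ is a match. In the other cases, fix occurrences of both words. If $b_1$ precedes the event $c_1(v)$ of $L(v)$, the sequence contains the match $A_1(v)b_1C_1(v)$. Otherwise $A_2(v)$ ends before $b_1$, hence before $b_2$, and the sequence contains the match $A_2(v)b_2C_2(v)$.

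**(A2)** *In an interleaving of the words of a graph, every match contains some $a(v)Bc(v)$ in Case 1, and some $a_l(v)b_lc_l(v)$ in Cases 2 and 3.*

In Case 1, take for $v$ the value of $x$. In the other cases, every event has the form $E_i(\eta_{l,v})$, and any variable of position $i$ that is mapped to a pair determines $l$ and $v$. In Case 2, the match gives $x$ a value $(l,v)$. This value propagates to $y_1,\dots,y_{r-1}$ and forces $y_r=l$, so the event at position $j$ is $b_l$. In Case 3, connectedness gives all local variables of $K$ the same value $(l,v)$, and $b_l$ is the only event available for position $j_l$. In both cases, the neighboring events are $a_l(v)$ and $c_l(v)$.

### A.2 From Sequences to Potentials

Let $w_1\cdots w_N$ contain all words of $G$ and have no match. A *window* is an inclusion-minimal interval of positions that contains $B$. Windows are not nested, so their starting points and their end points are in the same order.

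For $0\le t\le N$, let $J(t)$ be the number of windows that start at or before $t$, and $I(t)$ the number that end at or before $t$. Then

$$w_{s+1}\cdots w_t\text{ contains }B\iff I(t)>J(s),\tag{1}$$

where both sides are false if $s\ge t$. Moreover,

$$J(t)-I(t)\le m-1.\tag{2}$$

To see (2), fix an occurrence of $B$ in each window $[i,j]$ with $i\le t<j$. It has $r$ letters at positions up to $t$, for some $r\in\{1,\dots,m-1\}$. Suppose that two windows $[i,j]$ and $[i',j']$, with $i<i'$, have the same $r$. The first $r$ letters of the second and the remaining letters of the first form an occurrence of $B$ in $[i',j]$. This contradicts the minimality of $[i,j]$.

Let $s(v)$ be the length of the shortest prefix that contains $A(v)$, or $N$ if there is none. Put $\pi(v)=J(s(v))$.

For an edge $u\to v$, fix an occurrence of its word, and let $t$ be the position just before the first event of $C(v)$. By (A1) and (1), $I(t)\le\pi(v)$. For an up edge, (1) gives $I(t)>\pi(u)$, so $\pi(v)\ge\pi(u)+1$. For a down edge, $s(u)\le t$, so (2) gives

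$$\pi(u)\le J(t)\le I(t)+m-1\le\pi(v)+m-1.$$

Thus $\pi$ is a potential.

### A.3 From Potentials to Sequences

Let $\pi$ be a potential and $\varepsilon=1/(m+2)$. Assign real times to events as follows.

- In the word of an edge $u\to v$, $a(u)$ has time $\pi(u)$, and $c(v)$ has time $\pi(v)+m-1+\varepsilon$.
- If it is an up edge, the $r$-th event of $B$ has time $\pi(u)+r(1-\varepsilon)$.
- In $L(v)$, in Cases 2 and 3, $a_2(v)$ has time $\pi(v)+0.6$, and $c_1(v)$ has time $\pi(v)+0.7$.

Since $\pi$ is a potential, times increase along each word. The remaining events form a prefix and a suffix of each word. List all these prefixes, then the timed events in order of time, and then all the suffixes.

In Case 1, each $b_r$ has a time in $\mathbb Z-r\varepsilon$. An occurrence of $B$ after $a(v)$ therefore ends no earlier than

$$\pi(v)+m(1-\varepsilon)=\pi(v)+m-1+2\varepsilon,$$

which is after every $c(v)$.

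In Cases 2 and 3, the events $a_l(v)$ and $c_l(v)$ determine $l$ and $v$, so they occur only at the times given above. The timed events $b_1$ lie in $\mathbb Z+3/4$, and the timed events $b_2$ lie in $\mathbb Z+1/2$. So there is no $b_1$ in the interval $[\pi(v),\pi(v)+0.7]$ from $a_1(v)$ to $c_1(v)$. Likewise, there is no $b_2$ in the interval $[\pi(v)+0.6,\pi(v)+1.25]$ from $a_2(v)$ to $c_2(v)$.

By (A2), there is no match in any case. ∎

## B Proof of Lemma 4

We replace the ill-typed parts of messages by adversary names. We keep a bounded number of these parts, so that the violating event remains an instance of the premise.

### B.1 Types

A pattern is *compound* when its root has positive arity. The *head* of a compound non-tuple pattern is the pair $(f,c)$ if its root $f$ is a cryptographic constructor and its first argument is a tuple starting with the constant $c$. Otherwise its head is its root symbol.

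Encode the terms of the honest trace as patterns. Replace everywhere, by a new constant $\bot$, the names that occur in them as arguments of $pk$ or $host$. The subterms of the results are the *honest types*. We use two facts, which are Properties T1–T3 of [6, Section 8.1] extended to the events in hypotheses.

**(B1)** *At most one honest type has a given head.* For $pk$ and $host$, this follows from C7. Any other head identifies one constructor occurrence, by C3, or one restriction. The honest trace executes it once.

**(B2)** *For each protocol clause, there is a map $\tau$ from its subterms to honest types that commutes with symbols of positive arity. If $p$ is a compound non-tuple subterm, all its closed instances have the head of $\tau p$.* Indeed, by C5 the honest trace follows the path of the clause, and so provides an instance of it. This instance gives $\tau$. By C3 and C4, each cryptographic constructor introduced along the path carries a tag before the next action, and unification preserves this. By C7, no tag is replaced by $\bot$.

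The *default type* of a symbol $f$ of positive arity is $f(\bot,\dots,\bot)$, except that for $pencrypt_p$ it is $pencrypt_p(\bot,pk(\bot),\bot)$. Let $T$ be the finite set of honest types, default types and their subterms. Let $d$ be their maximum height, where nullary symbols have height $0$.

For a closed compound pattern $N$, let $\delta(N)$ be the honest type with the head of $N$, if $N$ is not a tuple and this type exists. Otherwise, let $\delta(N)$ be the default type of its root. Say that a closed pattern $N$ *fits* $t\in T$ when $N$ is nullary, or $t=\delta(N)$, or $N$ and $t$ are tuples of the same arity.

### B.2 Casts

Take a run in which the conclusion fails at an event $E=\sigma_0M$. Let $\mu$ be the height of $M$, and let $W$ be the set of subterms of $E$ at depth at most $\mu+d$. If $a$ is the maximum arity, then $|W|\le(a+1)^{\mu+d}$.

For each closed pattern $N$, take a distinct datum $b_N$ from a new supply. Define the *cast* $[N]_t$ by the first case that applies:

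$$
[N]_t=\begin{cases}
N&\text{if }N\text{ is nullary},\\
f([N_1]_{t_1},\dots,[N_r]_{t_r})&\text{if }N=f(N_1,\dots,N_r)\text{ fits }t=f(t_1,\dots,t_r),\\
[N]_{\delta(N)}&\text{if }N\in W,\\
b_N&\text{otherwise.}
\end{cases}
$$

Along a branch, the second case lowers the height of the type, and the third is used at most once per element of $W$. So all casts have height at most

$$\beta=d\,\big((a+1)^{\mu+d}+1\big).$$

The map $\theta$ that replaces each $b_N$ by $N$ satisfies $\theta[N]_t=N$.

Define the set of *misfits* of $(N,t)$ as follows. It is empty in the first case, the union of the misfits of the $(N_j,t_j)$ in the second, and $\{N\}$ in the last two.

Replace each instance $\sigma$ of a protocol strand by $\sigma'$, where $\sigma'x=[\sigma x]_{\tau x}$. By (B1) and (B2), $\sigma p$ fits $\tau p$ for every non-variable subterm $p$. By induction on $p$, we get $\sigma'p=[\sigma p]_{\tau p}$. Moreover, every misfit of $(\sigma p,\tau p)$ is a misfit of $(\sigma x,\tau x)$ for some variable $x$ of $p$.

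### B.3 The Adversary Can Supply the New Inputs

Let $D_i$ be the closure of the first $i$ protocol outputs of the old run under the adversary clauses, and let $D_{-1}=\emptyset$. Let $D'_i$ be the closure of the corresponding new outputs, using only patterns of height at most $\beta$.

Let $F_i$ be the set of $N\in D_i$ that fit some $t$ such that $[N]_t\in D'_i$ and all misfits of $(N,t)$ are in $D_{i-1}$. We call such a $t$ a *witness*. Let $G_i\subseteq D_i$ be the closure of $F_i$ under public constructors. All these sets grow with $i$.

We prove by induction on $i$ that $D_i=G_i$ and that

$$\text{for all }N\in G_i\text{ and }t\in T:\quad[N]_t\in D'_i,\ \text{ and the misfits of }(N,t)\text{ are in }D_i.\tag{3}$$

We use the following observation.

$(*)$ If $N\in D_i$, $[N]_t\in D'_i$, and the misfits of $(N,t)$ are in $D_{i-1}$, then $N\in G_i$.

Indeed, either $N$ fits $t$ and is in $F_i$, or $N$ is its own misfit and is in $D_{i-1}=G_{i-1}$. In particular, by projection, the components of a tuple in $F_i$ are in $G_i$.

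*Proof of (3).* We use induction on the size of $N$. Suppose first that $N$ fits $t$. If $N$ is a public constructor applied to elements of $G_i$, apply that constructor to their casts and use the induction hypothesis. Otherwise $N$ is in $F_i$ and is not a tuple. Then either $N$ is nullary, and its cast does not depend on the type, or $t=\delta(N)$ is its witness. Now suppose that $N$ does not fit $t$. Its only misfit is $N\in D_i$. Its cast is either a datum, or $[N]_{\delta(N)}$, which we have just treated.

*Proof that $D_i\subseteq G_i$.* Initial names and data are in $F_i$, and the earlier outputs are in $G_{i-1}$. Consider the $i$-th output $\sigma p$. Each variable $x$ of $p$ is a session identifier, whose value has no misfit, or occurs in an input of the same instance. That input is in $D_{i-1}$, so by (3) for $i-1$ the misfits of $(\sigma x,\tau x)$ are in $D_{i-1}$. By $(*)$, $\sigma p\in G_i$.

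It remains to show that $G_i$ is closed under public destructors. This is immediate for $equal$ and $nmrchecksign$. Each of the others returns an argument $N_j$ of its first operand $N=f(N_1,\dots,N_r)$. If $N$ was built from elements of $G_i$, we are done. Otherwise $N\in F_i$ has a witness $t=f(t_1,\dots,t_r)$, and we extract $[N_j]_{t_j}$ from $[N]_t$ as follows.

- For a tuple or a signature, use a projection or $getmessage$.
- For shared-key encryption, the key $N_2$ is in $G_i$. By (3), $[N_2]_{t_2}\in D'_i$, and we decrypt with it.
- For public-key encryption, $N_2=pk(N')$ with $N'\in G_i$. By C6, C7 and the choice of default types, $t_2=pk(\bot)$. So $[N_2]_{t_2}=pk([N']_\bot)$, and we decrypt with $[N']_\bot\in D'_i$.

By $(*)$, $N_j\in G_i$. This completes the induction.

A protocol input that follows $i$ protocol outputs is in $D_i$, so by (3) its cast is in $D'_i$. Inserting the required adversary strands gives a run with patterns of height at most $\beta$. Its events are casts of the old events, in the same order.

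### B.4 The Violation Is Preserved

By Lemma 1 with the map $\theta$, the conclusion still fails at the cast of $E$. It remains to show that this cast is an instance of $M$.

We claim that, if $N$ occurs in $E$ at depth $j$ and $t\in T$ has height at most $\mu+d-j$, then $[N]_t=[N]_\bot$. We use induction on $t$. The claim is trivial for nullary $N$. Otherwise $N\in W$, so $[N]_\bot=[N]_{\delta(N)}$. This equals $[N]_t$ if $N$ does not fit $t$ or if $t=\delta(N)$. In the remaining case, $N$ and $t$ are tuples of the same arity and $\delta(N)=(\bot,\dots,\bot)$, so the induction hypothesis applies to the components.

Hence, at depths up to $\mu$, casts do not depend on the type. By induction on the subterms of $M$, the cast of $E$ is $\hat\sigma M$, where $\hat\sigma x=[\sigma_0x]_\bot$. ∎

## C Proof of Theorem 1(1)

Fix a tame chain and a derivation. The root fixes the values of $\vec z$. A *candidate* for position $i$ is an event node that is an instance of $e_i(\vec x_i)$ with these values. Candidates for two positions are *compatible* when they give the same values to the variables that these positions share. Both notions are MSO-definable by Lemma 5(2).

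A *match* of an interval of positions is an increasing sequence of pairwise compatible candidates, one per position. A schedule is bad exactly when it has no match of $\{1,\dots,n\}$. By Condition 1 of Definition 4, it suffices to check compatibility between consecutive positions of each component.

### C.1 Segments

The positions split into consecutive intervals $[p,p']$, called *segments*, each of one of three kinds:

- **I.** a component without a hole;
- **II.** a component together with its hole $j$, where $\{j\}$ is a component;
- **III.** two components $\{p,\dots,j-1,j+1\}$ and $\{j,j+2,\dots,p'\}$.

Indeed, let $K$ have the hole $j$, and let $K'$ be the component of $j$. If $K'=\{j\}$, we have kind II. Otherwise $K'$ has a position outside $[\min K,\max K]$, by symmetry on the right. The positions of $K$ after $j$ are holes of $K'$, so $K$ ends at $j+1$. Also $K'$ starts at $j$, since otherwise $j-1$ would be a second hole of $K'$. This is kind III. The same argument shows that no third component has its hole in $K\cup K'$, so the segments are disjoint.

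Let $S_1,\dots,S_s$ be the segments, in order. They share no local variable. A bad schedule exists if and only if $V\setminus\{r\}$ can be partitioned into possibly empty sets

$$W_1,Z_1,W_2,\dots,Z_{s-1},W_s$$

such that $\prec$ never goes from a later set to an earlier one, each $Z_i$ has at most one element, and each $W_i$ has a schedule without a match of $S_i$.

Given a bad schedule, choose the sets from left to right. Let $W_iZ_i$ be the shortest prefix of the remaining events that has a match of $S_i$, with $Z_i$ its last event. If there is no such prefix, put all remaining events in $W_i$. The set $W_s$ has no match of $S_s$, since the schedule is bad.

Conversely, concatenate the schedules of the sets. In a match of the whole chain, by induction on $i$, the part for $S_i$ starts in $W_i$ or later, and so ends after $W_i$. This is impossible for $i=s$.

The number of sets is fixed, so MSO can quantify over them. It remains to express that a set $W$ has a schedule without a match of one segment $[p,p']$.

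### C.2 One Segment

For kind I, the *prefix* is the whole segment, and there is no suffix. For kinds II and III, the prefix is $[p,j-1]$. The *suffix* is $[j+1,p']$ for kind II and $[j+2,p']$ for kind III. Candidates are now taken in $W$.

Consider sets $U\subseteq W$ that contain all candidates for $p$. For kind I, require that $U$ contain no candidate for $p'$. For kinds II and III, require that it contain all of them. Define the following relations on $W\cup\{r\}$.

- $H$ contains $\prec$. For compatible candidates $u,v$ for positions $i,i+1$, it also contains $(v,u)$ in two cases: both positions are in the prefix, $u\in U$ and $v\notin U$; or both are in the suffix, $u\notin U$ and $v\in U$.
- For kinds II and III, the red pairs are the compatible candidates $(a,c)$ for $j-1,j+1$ with $a\in U$. For kind II, we also require $c\in U$.
- For kind II, the blue pairs are $(b,r)$, where $b$ is a candidate for $j$. For kind III, they are the compatible candidates $(b,d)$ for $j,j+2$ with $d\in U$.

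Kind I has no colored pairs. Since the event symbols of a chain are distinct, $H$ is irreflexive and no element belongs to pairs of both colors. We claim that $W$ has a schedule without a match if and only if, for some $U$, there is a good order.

Given such a schedule, put $r$ last. Let $U$ consist of the candidates for a prefix position $i$ that end a match of $[p,i]$, and the candidates for a suffix position $i$ that start a match of $[i,p']$. This set meets the requirements. The order contains $H$, since otherwise a partial match would extend to an event outside $U$. A crossing would extend to a match of the segment. So the order is good.

Conversely, a good order restricts to a schedule of $W$. Suppose that this schedule has a match. By the definition of $H$, the prefix events of the match are in $U$, by induction from $p$. Its suffix events are in $U$, by induction from $p'$. For kind I, this contradicts the requirement on $U$. For kinds II and III, it gives a crossing.

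By Lemma 6, the existence of a bad schedule is MSO-definable. Theorem 1(1) follows from Lemmas 5 and 2. ∎
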